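# Comparing conditional instrumental sets: a complete graphical criterion for vector-valued covariates and hardness for scalar ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when a causal graph guarantees that one conditional instrumental set yields a two-stage least squares estimator with no larger asymptotic variance than another. Henckel, Buttenschön and Maathuis gave a sufficient graphical criterion and asked for a necessary and sufficient one. We show that the answer depends on the dimension of the covariates. First, we give a linear-time criterion that is sufficient in every dimension and necessary as soon as all covariates have dimension at least two. Already for scalar covariates it orders strictly more pairs than the earlier criterion, even when the latter is applied repeatedly. Second, we show that for scalar covariates the comparison problem is coNP-hard, even with single instruments. Unless P = NP, no polynomial-time criterion is necessary and sufficient in that case.

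## 1 Introduction

Suppose that the effect of a treatment $X$ on an outcome $Y$ is confounded, and that a known causal graph offers several valid tuples $(Z,W)$ of instruments $Z$ and conditioning variables $W$. The resulting two-stage least squares estimators are all consistent, but their precision can differ greatly. Given two such tuples, can we read off from the graph that the second is never less efficient than the first?

Kuroki and Cai (2004) gave a sufficient condition for two single instruments with a common conditioning set. Vansteelandt and Didelez (2018) treated conditioning variables that are independent of the instruments. The most general result we know of is Theorem 4.2 of Henckel, Buttenschön and Maathuis (2024), henceforth HBM. It contains both earlier results and underlies the other selection tools in that paper. HBM pose as an open problem to extend it to a necessary and sufficient criterion.

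Related work has mostly concerned optimal sets. Wienöbst et al. (2025) compute the tuple recommended by HBM in linear time. For covariate adjustment, Henckel et al. (2022) identify an optimal set when there are no latent variables. Runge (2021) and Kim et al. (2026) characterize when one exists in the presence of latent variables, and the latter show that this existence problem is coNP-complete. These results do not order two given conditional instrumental sets.

We address the open problem with two results. The first is a criterion based on connected components in an auxiliary graph with two layers. It is sufficient in the setting of HBM and strictly extends their criterion. It is also necessary when the covariates are vector-valued, as when nodes stand for groups of measurements (cf. Anand et al., 2023). It therefore finds exactly those comparisons that follow from the graph without knowledge of the dimensions.

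The second result concerns models in which every covariate is known to be scalar. Here our criterion is not always necessary. We show that this gap cannot be closed efficiently unless P = NP, because deciding the comparison is coNP-hard. The proofs are in the Appendix.

## 2 Preliminaries

*Graphs:* Throughout, $\mathcal G$ is an acyclic directed mixed graph with node set $V$ and, as in HBM, $\mathrm{de}(X,\mathcal G)=\{X,Y\}$. The other nodes are called covariates. Deleting $X\to Y$ gives the graph $\tilde{\mathcal G}$. A walk is open given $A$ if all its colliders and none of its non-colliders lie in $A$. We write $\perp_{\mathcal G}$ for m-separation, that is, the absence of open walks. We omit braces around singletons.

*Models of dimension $d$:* Assign a dimension $d_v\ge1$ to each covariate and let $d_X=d_Y=1$. A model of dimension $d$ consists of the equations
$$v\leftarrow\sum_{u:\,u\to v}\alpha_{vu}\,u+\epsilon_v,\qquad v\in V,$$
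with arbitrary $d_v\times d_u$ matrices $\alpha_{vu}$. The errors have mean zero and a positive definite covariance matrix. Two disjoint collections of errors are independent if no bi-directed edge joins them. The model is *scalar* if all $d_v=1$.

Equivalently, this is a scalar model for a larger graph $\mathcal G_d$. To form it, split each node into its coordinates, copy each edge to all pairs of coordinates, and join the coordinates of each node by bi-directed edges. Open walks lift from $\mathcal G$ to $\mathcal G_d$, and they project back when the edges within nodes are contracted. Hence m-separations between subsets of $V$ agree in the two graphs, and likewise for $\tilde{\mathcal G}$. The results of HBM quoted below thus hold in every dimension.

*Validity and asymptotic variance:* Let $\tau_{yx}=\alpha_{YX}$ and $\tilde Y=Y-\tau_{yx}X$. Write $\sigma_{xx.a}$ for the residual variance in the least squares regression of $X$ on $A$. By HBM, Theorem 3.2, a tuple $(Z,W)$ of disjoint covariate sets is *linearly valid* exactly when $Z\not\perp_{\mathcal G}X\mid W$ and $Z\perp_{\tilde{\mathcal G}}Y\mid W$. By HBM, Theorem 4.1, the two-stage least squares estimator then satisfies
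$$a.var(\hat\tau^{z.w}_{yx})=\frac{\sigma_{\tilde y\tilde y.w}}{\sigma_{xx.w}-\sigma_{xx.zw}}\tag{1}$$
whenever the denominator is positive. This is the case in at least one scalar model. The numerator is the *residual variance* and the denominator the *strength* of the tuple. We set $a.var=\infty$ if the strength is zero.

*The criterion of HBM:* Let $(Z_1,W_1)$ and $(Z_2,W_2)$ be linearly valid. Write $T_i=Z_i\cup W_i$, $W'=W_1\setminus W_2$ and $W''=W_2\setminus W_1$. By HBM, Theorem 4.2, the second tuple never has the larger asymptotic variance if all of the following hold:

- (H1) $W'\perp_{\tilde{\mathcal G}}Y\mid W_2$.
- (H2) $W'\perp_{\mathcal G}Z_2\mid W_2$ or $W'\setminus Z_2\perp_{\mathcal G}X\mid T_2$.
- (H3) $W''\perp_{\mathcal G}X\mid W_1$, or both $W''\setminus Z_1\perp_{\mathcal G}Z_1\mid W_1$ and $W''\cap Z_1\perp_{\mathcal G}X\mid W_1\cup(W''\setminus Z_1)$.
- (H4) $Z_1\setminus T_2\perp_{\mathcal G}X\mid T_2\cup W_1$.

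*Latent parents and components:* Let $\mathcal D$ be the directed graph obtained from $\tilde{\mathcal G}$ by replacing each edge $u\leftrightarrow v$ with $u\leftarrow L_{uv}\to v$, for a new *latent* node $L_{uv}$. This is only a graphical device and places no restriction on the error covariance. Ancestor sets $\mathrm{an}(A)\supseteq A$ always refer to $\mathcal D$, and $\mathcal D[U]$ is the subgraph induced by $U$.

For a directed graph $\mathcal F$, let $\mathrm{co}_A(B,\mathcal F)$ be the set of nodes connected to $B$, ignoring directions, once all edges out of $A$ are deleted. It includes $B$. This operation is familiar from the pruning test for d-separation (Darwiche, 2009).

## 3 A complete criterion for comparing pairs

### 3.1 Dominance and the comparison graph

We fix two linearly valid tuples $(Z_1,W_1)$ and $(Z_2,W_2)$.

**Definition 3.1.** The tuple $(Z_2,W_2)$ *dominates* $(Z_1,W_1)$ *in dimension $d$* if $a.var(\hat\tau_{yx}^{z_2.w_2})\le a.var(\hat\tau_{yx}^{z_1.w_1})$ in every model of dimension $d$.

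The second tuple has at least the strength of the first exactly when
$$\sigma_{xx.w_1}+\sigma_{xx.t_2}\le\sigma_{xx.t_1}+\sigma_{xx.w_2}.\tag{2}$$
Each of the two residuals on the right is a sum of error terms. We will redistribute these terms to form candidates for the two residuals on the left. The following graph records which terms must stay together.

**Definition 3.2.** Let
$$U_1=\mathrm{an}(T_1\cup X),\qquad U_2=\mathrm{an}(W_2\cup X),$$
$$N=\mathrm{an}(X)\setminus\mathrm{an}(T_1\cup W_2),\qquad S=\mathrm{co}_{W_1}(Z_1,\mathcal D[U_1\setminus N]).$$
An edge $u\to v$ of $\mathcal D$ is *crossed* if $u\in S\setminus W_1$ and $v\in N$, and *straight* otherwise.

The *comparison graph* $\mathcal H$ has a node $v^j$, called a *copy* of $v$, for each $j\in\{1,2\}$ and $v\in U_j$. For each copy $v^j$ and each edge $u\to v$ of $\mathcal D$, it has the edge $u^j\to v^j$ if $u\to v$ is straight, and the edge $u^{3-j}\to v^j$ if it is crossed.

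In $\mathcal H$, an edge out of $A\subseteq V$ means an edge out of a copy of a node in $A$. Let
$$C_1=\mathrm{co}_{W_1}(X^1,\mathcal H),\qquad C_2=\mathrm{co}_{T_2}(X^2,\mathcal H).$$
The *districts* of $\mathcal H$ are the sets $\mathrm{co}_V(v^j,\mathcal H)$, that is, the components formed by the edges out of latent nodes.

### 3.2 The criterion

**Theorem 3.3.** *Let $\mathcal G$ be an acyclic directed mixed graph with $\mathrm{de}(X,\mathcal G)=\{X,Y\}$, and let $(Z_1,W_1)$ and $(Z_2,W_2)$ be linearly valid. The following statements are equivalent.*

*(i) $(Z_2,W_2)$ dominates $(Z_1,W_1)$ in every dimension, including the scalar one.*

*(ii) $(Z_2,W_2)$ dominates $(Z_1,W_1)$ in some dimension $d$ with $d_v\ge2$ for all covariates $v$.*

*(iii) The following four conditions hold:*

- *(a) $\mathrm{co}_{W_2}(Y,\mathcal D[\mathrm{an}(W_1\cup Y)])$ contains no node of $W_1\setminus W_2$.*
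- *(b) $C_1$ contains no $v^1$ with $v\in Z_1$ and no $v^2$ with $v\in W_2\setminus W_1$.*
- *(c) $C_2$ contains no $v^1$ with $v\in T_1\setminus T_2$.*
- *(d) $C_1\cap C_2=\emptyset$, and neither $C_1$, nor $C_2$, nor any district contains both copies of a node.*

Condition (a) compares the residual variances, and Conditions (b)–(d) compare the strengths. The graph $\mathcal H$ is at most twice as large as $\mathcal D$. Constructing it and checking the conditions takes a fixed number of graph searches, so the criterion can be evaluated in time linear in the number of nodes and edges of $\mathcal G$.

**Corollary 3.4.** *If a finite chain of applications of (H1)–(H4) leads from $(Z_1,W_1)$ to $(Z_2,W_2)$, then Conditions (a)–(d) hold.*

The converse fails, so Theorem 3.3 gives new comparisons even for scalar models.

**Example 3.5 (Beyond repeated use of the earlier criterion).** Let $\mathcal G$ have the edges $X\to Y$, $X\leftrightarrow Y$, $D_1\to X$, $D_2\to X$ and the cycle
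$$D_1\leftrightarrow E_1\leftrightarrow F_2\leftrightarrow D_2\leftrightarrow E_2\leftrightarrow F_1\leftrightarrow D_1 .$$
Take $(Z_1,W_1)=(\{E_1,E_2\},\emptyset)$ and $(Z_2,W_2)=(\{D_1,D_2\},\{F_1,F_2\})$.

Then $N=\{X,L_{XY},D_1,D_2\}$, and the crossed edges are $L_{D_iE_i}\to D_i$. The set $C_1$ consists of the first copies of the nodes in $N$ together with the nodes $L^1_{D_iF_i}$ and $L^2_{D_iE_i}$. Further, $C_2=\{X^2,L^2_{XY}\}$. The remaining nodes form the two districts
$$L^1_{E_iF_{3-i}}\to E_i^1\leftarrow L^1_{D_iE_i}\to D_i^2\leftarrow L^2_{D_iF_i}\to F_i^2\leftarrow L^2_{E_{3-i}F_i},\qquad i=1,2.$$
Conditions (a)–(d) hold, so the second tuple dominates the first.

Suppose a chain as in Corollary 3.4 existed. All tuples have the same residual variance, so each member of the chain has a strength between those of our two tuples. Consider a member of the form $(Z,\emptyset)$, and let $X$ equal $D_i$ plus noise.

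Making $F_i$ almost equal to $D_i$, with all other covariates independent, shows that $D_i,F_i\notin Z$. Doing the same with $E_i$ in place of $F_i$ shows that $E_i\in Z$. Some step therefore leads from $(Z_1,\emptyset)$ to a tuple with a non-empty conditioning set. This step violates (H3), since every covariate is m-connected to $X$ given $\emptyset$ and every covariate outside $Z_1$ is adjacent to $Z_1$.

## 4 Scalar covariates

In two natural cases our criterion is also necessary for scalar models. The first includes the setting of Kuroki and Cai (2004). The second concerns how to split a fixed set of covariates into instruments and conditioning variables.

**Corollary 4.1.** *If $W_1=W_2$ or $T_1=T_2$, then $(Z_2,W_2)$ dominates $(Z_1,W_1)$ in scalar models if and only if Conditions (a)–(d) hold.*

In general, however, the bound $d_v\ge2$ in Theorem 3.3 cannot be lowered. The next example is a variant of an inequality for partial correlations due to Chaudhuri (2014, Theorem 2).

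**Example 4.2 (A comparison that needs scalar covariates).** Let $\mathcal G$ have the edges $X\to Y$, $X\leftrightarrow Y$, $D\to X$, $D\to E$ and $D\to F$. In a scalar model, the strength of $(E,W)$ for $W\subseteq\{F\}$ is
$$\frac{\alpha_{XD}^2\alpha_{ED}^2q^2}{\alpha_{ED}^2q+\mathrm{var}(\epsilon_E)},\qquad q=\sigma_{dd.w}.$$
This is non-decreasing in $q$, so $(E,\emptyset)$ dominates $(E,F)$ in scalar models. Yet Condition (c) fails, because $F^1\in C_2$.

Now let $D$ have two independent coordinates. Let $X$ depend on the first, $E$ on the second and $F$ on their sum. Then $(E,\emptyset)$ has strength zero, while $(E,F)$ has positive strength.

One might hope to capture all such exceptions with a few more graphical conditions. Our second theorem shows that this is computationally hard.

**Theorem 4.3.** *From a Boolean formula in conjunctive normal form one can construct, in polynomial time, a graph $\mathcal G$ whose only bi-directed edge is $X\leftrightarrow Y$, and linearly valid tuples with $|Z_1|=|Z_2|=1$, such that the following hold.*

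*(i) If the formula is unsatisfiable, then $(Z_2,W_2)$ dominates $(Z_1,W_1)$ in scalar models.*

*(ii) If it is satisfiable, then $a.var(\hat\tau_{yx}^{z_2.w_2})/a.var(\hat\tau_{yx}^{z_1.w_1})$ is unbounded over scalar models.*

*In particular, deciding dominance in scalar models is coNP-hard.*

Unless P = NP, no polynomial-time procedure, whether or not it is built from m-separation tests, decides dominance for scalar covariates. By (ii), the same is true of dominance up to any constant factor.

## 5 Discussion

Theorem 3.3 settles the comparison problem for vector-valued covariates, and Theorem 4.3 rules out an efficient solution for scalar covariates unless P = NP. We have not characterized scalar dominance in general. A characterization that takes superpolynomial time to check remains possible, and we do not know whether the scalar problem lies in coNP. It would also be interesting to extend the criterion to several treatments.

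## Appendix A: Preparatory results

From here on the node $Y$ stands for the variable $\tilde Y$. The variables then satisfy the structural equations of $\tilde{\mathcal G}$, in which $X$ and $Y$ have no children. Let $R\in\{X,Y\}$, and let $A$ and $B$ be sets of covariates.

*Flows:* For row vectors $\lambda_v\in\mathbb R^{d_v}$, $v\in V$, we have
$$\lambda\epsilon:=\sum_v\lambda_v\epsilon_v=\sum_u\Big(\lambda_u-\sum_{v:\,u\to v}\lambda_v\alpha_{vu}\Big)u,$$
and every linear combination of the variables has this form. Hence $\lambda\epsilon-R$ is a linear combination of the coordinates of $A$ exactly when
$$\lambda_R=1\quad\text{and}\quad\lambda_u=\sum_{v:\,u\to v}\lambda_v\alpha_{vu}\ \text{ for all }u\in V\setminus(A\cup R).\tag{3}$$
We then call $\lambda$ an *$A$-flow* for $R$. Thus $\sigma_{rr.a}$ is the minimum of $\mathrm{var}(\lambda\epsilon)$ over $A$-flows. By induction in reverse topological order, an $A$-flow vanishes outside $\mathrm{an}(A\cup R)$.

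**Lemma A.1.** *Let $U$ be an ancestral node set of $\mathcal D$, and assign dimensions also to its latent nodes. Let $M$ and $\Omega$ be block matrices indexed by $U$ such that*

- *$M$ is invertible, and $M_{vu}=0$ unless $u=v$ or $u\to v$;*
- *$\Omega$ is positive definite, and $\Omega_{uv}=0$ unless $u=v$ or one of $u,v$ is a latent parent of the other.*

*Generate the nodes of $U$ as $M^{-1}\eta$ with $\eta\sim\mathcal N(0,\Omega)$, and let the nodes of $V\setminus U$ be independent standard normal. Then $V$ follows a model for $\mathcal G$. Moreover, if $R\in U$ and the vector $\psi$ vanishes on the coordinates of $A\cap U$, then*
$$\sigma_{rr.a}\ge2\psi_R-(M\psi)^\top\Omega^{-1}M\psi .$$

*Proof.* The matrix $M$ is block triangular, so its diagonal blocks are invertible. Solve the equation of $v\in V\cap U$ for $v$ and substitute its latent parents. The resulting error is a linear function of $\eta_v$ and of the $\eta_L$ for latent $L\to v$. The errors of two nodes that are not joined by a bi-directed edge are therefore uncorrelated. All errors are jointly Gaussian, and their covariance is non-singular because that of $V$ is.

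Let $\zeta=(M\psi)^\top\Omega^{-1}\eta$, so that $\mathrm{cov}(M^{-1}\eta,\zeta)=\psi$. The residual $\rho$ of $R$ on $A$ then satisfies $\mathrm{cov}(\rho,\zeta)=\psi_R$. The bound follows from $\mathrm{var}(\rho-\zeta)\ge0$. ∎

**Lemma A.2.** *Let $U=\mathrm{an}(B\cup R)$ and $C=\mathrm{co}_A(R,\mathcal D[U])$. If $C\cap(B\setminus A)=\emptyset$, then $\sigma_{rr.a}\le\sigma_{rr.b}$ in all models of all dimensions. Otherwise $\sigma_{rr.a}/\sigma_{rr.b}$ is unbounded over scalar models.*

*Proof.* Suppose $C\cap(B\setminus A)=\emptyset$. Let $\lambda$ be a minimizing $B$-flow, and let $\mu$ equal $\lambda$ on $C$ and zero elsewhere. Consider $u\in V\setminus(A\cup R)$. If $u\in C$, then $u\notin B$ and all children of $u$ in $U$ lie in $C$. If $u\notin C$, then no child of $u$ lies in $C$. So $\mu$ is an $A$-flow. No bi-directed edge joins $C$ to $U\setminus C$, so $\mu\epsilon$ and $(\lambda-\mu)\epsilon$ are uncorrelated. Hence $\mathrm{var}(\mu\epsilon)\le\mathrm{var}(\lambda\epsilon)$.

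Otherwise, $\mathcal D[U]$ contains a path $R=v_0,\dots,v_n\in B\setminus A$ with no edge out of $A$. Let $e_v$ denote the unit vectors of $\mathbb R^U$. We define two matrices.

- For $M_1$, start from $e_Re_R^\top$. For each $k$, add $e_{v_k}-e_{v_{k-1}}$ to the column of the tail of the $k$th edge. Then subtract $e_{v_n}$ from column $v_n$.
- For $M_0$, start from the identity. For each $u\in U\setminus(B\cup R)$, choose a child $v\in U$ and subtract $e_v$ from column $u$.

The columns of $M_1$ add up to the zero vector, and those indexed by $A$ vanish. So $M_1\psi=0$ for the indicator vector $\psi$ of $U\setminus A$.

For small $\delta>0$ the matrix $M=(1-\delta)M_1+\delta M_0$ is invertible. Apply Lemma A.1 with $\Omega$ the identity. The entries of column $u$ of $M$ sum to zero for $u\notin B\cup R$ and to one for $u=R$. Adding all equations therefore gives $\sigma_{rr.b}\le|U|$. The bound in Lemma A.1, applied to $\psi/\delta$, gives $\sigma_{rr.a}\ge2/\delta-\|M_0\psi\|^2$. Let $\delta\to0$. ∎

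The last lemma is a standard form of semidefinite duality.

**Lemma A.3.** *Let $Q$ be a linear map from a finite-dimensional space to the symmetric matrices that takes some positive definite value. Let $\ell$ be a linear functional that is non-negative wherever $Q$ is positive definite. Then $\ell=\mathrm{tr}(\Gamma Q)$ for some positive semidefinite matrix $\Gamma$.*

*Proof.* The range of $(Q,-\ell)$ is a subspace that misses the open convex cone $\{(P,s):P\succ0,\ s>0\}$. Separation gives a non-zero pair $\Gamma\succeq0$, $\gamma\ge0$ with $\mathrm{tr}(\Gamma Q)=\gamma\ell$. If $\gamma=0$, a positive definite value of $Q$ forces $\Gamma=0$. So $\gamma>0$, and we divide by it. ∎

## Appendix B: Proofs for Section 3

### B.1 Proof of Theorem 3.3

*Proof.* Assume (iii). Lemma A.2 and Condition (a) give $\sigma_{\tilde y\tilde y.w_2}\le\sigma_{\tilde y\tilde y.w_1}$, and Lemma B.1 below gives (2). By (1), statement (i) follows. Trivially (i) implies (ii).

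Assume (ii). Padding covariates with independent noise coordinates changes none of the variances in (1). So dominance holds when all covariates have dimension exactly two. In such models with $\tilde Y$ independent of the covariates, dominance is the inequality (2). Lemma B.2 below then gives (b)–(d).

Suppose (a) fails. Fix a scalar model in which the first tuple has positive strength. By Lemma A.2 there is a second scalar model, taken independent of the first, in which $\sigma_{\tilde y\tilde y.w_2}/\sigma_{\tilde y\tilde y.w_1}$ is as large as we like. Stack the two versions of each covariate, and take $X$ from the first model and $\tilde Y$ from the second. The resulting model has the strengths of the first model and the residual variances of the second. By (1), this contradicts dominance. ∎

For the two lemmas put $A_1=W_1$, $A_2=T_2$, $B_1=T_1$ and $B_2=W_2$. Then $U_j=\mathrm{an}(B_j\cup X)$, and (2) reads $\sum_i\sigma_{xx.a_i}\le\sum_j\sigma_{xx.b_j}$. Conditions (b) and (c) together say that
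$$C_i\text{ contains no }v^j\text{ with }v\in B_j\setminus A_i,\qquad i,j\in\{1,2\}.\tag{4}$$

**Lemma B.1.** *Under Conditions (b)–(d), inequality (2) holds in all models of all dimensions.*

*Proof.* Let $\lambda^j$ be a minimizing $B_j$-flow for $X$. It vanishes outside $U_j$. The set $V\setminus\mathrm{an}(B_1\cup B_2)$ is closed under taking children, and on it both flows obey the same recursion (3). Hence $\lambda_v^1=\lambda_v^2$ for $v\in N\cap V$.

For $v\in V$, say that the copy $v^j$ *carries* $\lambda_v^j$. Since crossed edges end in $N$, every edge $u\to v$ of $\mathcal D$ has the following property.

(P) Each copy of $v$ has exactly one parent among the copies of $u$, and distinct copies have distinct parents. A copy of $v$ with parent $u^j$ carries $\lambda_v^j$. If there is no such copy, then $\lambda_v^j=0$.

The sets $C_1$ and $C_2$ are disjoint unions of districts. Partition the nodes of $\mathcal H$ into *classes*, namely $C_1$, $C_2$ and the remaining districts. By (d), a class $C$ contains at most one copy of each node. Let $\mu_v^C$ be the vector carried by the copy of $v$ in $C$, or zero if there is none. We claim that
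$$\sum_C\mathrm{var}(\mu^C\epsilon)=\mathrm{var}(\lambda^1\epsilon)+\mathrm{var}(\lambda^2\epsilon).\tag{5}$$

The terms involving $\mathrm{cov}(\epsilon_v,\epsilon_v)$ agree because the classes form a partition. Now consider an edge $u\leftrightarrow v$. A copy of $u$ or $v$ lies in the same class as its parent among the copies of $L_{uv}$, and two copies of $L_{uv}$ lie in different classes. So copies of $u$ and $v$ share a class exactly when they share that parent. By (P),
$$\sum_C\mathrm{cov}(\mu_u^C\epsilon_u,\mu_v^C\epsilon_v)=\sum_j\mathrm{cov}(\lambda_u^j\epsilon_u,\lambda_v^j\epsilon_v).$$
All other covariances vanish, which proves (5).

It remains to show that $\mu=\mu^{C_i}$ is an $A_i$-flow, since (2) then follows from (5). We have $\mu_X=1$. Let $u\in V\setminus(A_i\cup X)$. If $C_i$ contains no copy of $u$, then it contains no copy of a child of $u$, and both sides of the recursion (3) vanish.

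Suppose instead that $u^j\in C_i$. Then $u\notin B_j$ by (4), so $\lambda^j$ satisfies (3) at $u$. A copy of a child $v$ of $u$ lies in $C_i$ exactly when its parent is $u^j$. By (P), $\mu_v=\lambda_v^j$ for every child $v$. So $\mu$ satisfies (3) at $u$ as well. ∎

**Lemma B.2.** *Suppose (2) holds in all models in which every covariate has dimension two and $\tilde Y$ is independent of the covariates. Then Conditions (b)–(d) hold.*

*Proof.* We first turn the hypothesis into a family of Euclidean vectors attached to the nodes. We then follow these vectors along the edges of $\mathcal H$.

*Step 1: a family of models.* Let $U=U_1\cup U_2$. Give $X$ one coordinate, and give every other node of $U$, latent or not, two. Let $e_{v,k}$ be the unit vector of the $k$th coordinate of $v$, and define
$$\lambda^j=\sum_{v\in N}e_{v,1}^\top+\sum_{v\in U_j\setminus N}e_{v,j}^\top,\qquad\psi^i=\sum_{u\in U\setminus(A_i\cup X)}e_{u,i}.$$
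Call a column vector $m$ *admissible at* $u\neq X$ if it is supported on the coordinates of $u$ and its children, and $\lambda^jm=0$ for each $j$ with $u\notin B_j$. Let $\mathcal M$ be the linear space of square matrices whose $X$ column is zero and whose other columns are admissible at their nodes. For $M\in\mathcal M$ put $\bar M=M+e_{X,1}e_{X,1}^\top$.

We show that $\bar M$ is invertible for a dense set of $M$. Consider the two-row matrix with rows $\lambda^1,\lambda^2$. Its columns belonging to $v$ span the subspace of $\mathbb R^2$ with the generators
$$(1,0)^\top\text{ if }v\in\mathrm{an}(B_1),\qquad(0,1)^\top\text{ if }v\in\mathrm{an}(B_2),\qquad(1,1)^\top\text{ if }v\in\mathrm{an}(X).$$
Each generator for $u\ne X$ is either a generator for a child of $u$, or is the $j$th unit vector with $u\in B_j$. So arbitrary entries on the coordinates of $u$ extend to an admissible column. Some $\bar M$ therefore has identity diagonal blocks, and $\det\bar M$ is a non-zero polynomial on $\mathcal M$.

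Let $M\in\mathcal M$ and $t\in\mathbb R^2$. Let $\Omega$ be symmetric with the zero pattern of Lemma A.1, and let $P$ be a symmetric $2\times2$ matrix. Put
$$h_i=M\psi^i+t_ie_{X,1}=\bar M(\psi^i+t_ie_{X,1}),\qquad h=(h_1,h_2),$$
$$Q=\begin{pmatrix}\Omega&-h\\-h^\top&P\end{pmatrix},\qquad\ell=\sum_j\lambda^j\Omega(\lambda^j)^\top+\mathrm{tr}\,P-2(t_1+t_2).$$
Both $Q$ and $\ell$ are linear in $(M,t,\Omega,P)$, and $Q$ can be the identity.

Suppose $Q\succ0$ and $\bar M$ is invertible. Consider the model that Lemma A.1 builds from $(\bar M,\Omega)$. Since $Y\notin U$, inequality (2) holds in it. By admissibility, $\lambda^j\eta-X$ is a linear combination of the coordinates of $B_j$. Together with Lemma A.1 and $Q\succ0$, this gives
$$\sigma_{xx.b_j}\le\lambda^j\Omega(\lambda^j)^\top,\qquad\sigma_{xx.a_i}\ge2t_i-h_i^\top\Omega^{-1}h_i\ge2t_i-P_{ii}.$$
So (2) implies $\ell\ge0$. By density, $\ell\ge0$ whenever $Q\succ0$.

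*Step 2: the vectors.* By Lemma A.3, $\ell=\mathrm{tr}(\Gamma Q)$ with $\Gamma\succeq0$. Write $\Gamma$ as the Gram matrix of vectors $g_a$, one for each coordinate $a$, and two further vectors $f_1,f_2$. Comparing the coefficients of $P$, $t$, $\Omega$ and $M$ shows, in turn:

- $f_1$ and $f_2$ are orthonormal.
- $\langle g_{X,1},f_i\rangle=1$ for $i=1,2$.
- $\langle g_a,g_b\rangle=\sum_j\lambda_a^j\lambda_b^j$ whenever $\Omega_{ab}$ is allowed to be non-zero.
- $\langle\sum_am_ag_a,f_i\rangle=0$ whenever $m$ is admissible at some $u\notin A_i$. To see this, let $m$ be column $(u,i)$ of $M$ and set all other columns to zero.

For $v\in U_j\setminus N$ put $g(v^j)=g_{v,j}$. These are unit vectors, and $g(v^1)\perp g(v^2)$ when both are defined. Put $g(v)=g_{v,1}$ for $v\in N$, and $g(v)=g(v^1)+g(v^2)$ for $v\in(U_1\cap U_2)\setminus N$. In both cases $\|g(v)\|^2=2$. For a unit vector $\xi\perp f_1$ we thus have
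$$g(v)=f_1+\xi\iff\langle g(v),f_1\rangle=\langle g(v),\xi\rangle=1.\tag{6}$$

Since $U\setminus N=\mathrm{an}(B_1\cup B_2)$, parents of nodes in $U\setminus N$ lie outside $N$. Call a pair $(\xi,A)$ *conserved* if the following rules hold for all $u\in U\setminus A$:

- (R1) If $u\to v$ and $v\in U_j\setminus N$, then $\langle g(u^j)-g(v^j),\xi\rangle=0$.
- (R2) If $u\to v$ and $v\in N$, then $\langle g(u)-g(v),\xi\rangle=0$.
- (R3) If $u\in B_j$, then $\langle g(u^j),\xi\rangle=0$.

In each rule, the vector paired with $\xi$ equals $\sum_am_ag_a$ for some $m$ admissible at $u$. Hence $(f_1,W_1)$ and $(f_2,T_2)$ are conserved. In (R1) and (R2) we even have $\lambda^1m=\lambda^2m=0$. If $u$ is latent, the third item above then gives $\|\sum_am_ag_a\|^2=\sum_j(\lambda^jm)^2=0$. Hence $(\xi,V)$ is conserved for every $\xi$.

Conservation of $(f_1,W_1)$ has four consequences.

- (F1) $\langle g(v),f_1\rangle=1$ if $v\in N$, or if $v\notin W_1$ has a child in $N$. Apply (R2) along a directed path to $X$. Such a path stays in $N$ once it enters $N$.
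- (F2) $\langle g(v^1),f_1\rangle=0$ for $v\in S$. Apply (R3) on $Z_1$, and then (R1).
- (F3) $\langle g(v^2),f_1\rangle=0$ for $v\in U_2\setminus U_1$. There is a directed path from $v$ to $W_2$ inside $U_2\setminus U_1$. Apply (R3) at its end, and then (R1).
- (F4) $g(u^2)=f_1$ if $u$ is the tail of a crossed edge. By (F1) and (F2), these unit vectors have inner product one.

We also use the following fact, which is immediate from the definition of $S$.

- (F5) If $u\to v$, $u\notin W_1$ and $u,v\in U_1\setminus N$, then both or neither of $u,v$ lie in $S$.

*Step 3: the set $C_1$.* Let
$$C^*=\{v^1:v\in U_1\setminus S\}\cup\{v^2:v\in S\cap U_2,\ g(v^2)=f_1\}.$$
Consider an edge of $\mathcal H$ arising from $u\to v$ with $u\notin W_1$. We show that both or neither of its ends lie in $C^*$.

If $u\to v$ is crossed, then $u^2,v^1\in C^*$ by (F4), while $u^1,v^2\notin C^*$. If it is straight and $v\in N$, then $u,v\notin S$ and the claim is clear. Let $v\notin N$. For the edge $u^1\to v^1$ use (F5). If an end of $u^2\to v^2$ lies in $C^*$, then $g(u^2)=g(v^2)=f_1$ by (R1). So $u,v\in U_1$ by (F3), and $u,v\in S$ by (F5).

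Since $X^1\in C^*$, we conclude that $C_1\subseteq C^*$. In particular, $C_1$ contains at most one copy of each node. Condition (b) follows from $Z_1\subseteq S$ and (R3).

*Step 4: a second invariant.* Let $(\xi,A)$ be conserved, where $\xi\perp f_1$ is a unit vector. Call a node of $\mathcal H$ *good* if it is of one of three kinds:

1. $v^1$ with $v\in S$ and $g(v^1)=\xi$;
2. $v^2$ with $v\notin N$ and $g(v^2)=\xi$;
3. $v^2$ with $v\in(U_1\cap U_2)\setminus S$ and $g(v)=f_1+\xi$.

No good node lies in $C^*$. Moreover, the two copies of a node cannot both be good, since this would give $g(v^1)=g(v^2)=\xi$.

We claim that for every edge of $\mathcal H$ arising from $u\to v$ with $u\notin A$, both or neither of its ends are good.

*Case 1: $u\to v$ is crossed.* By (F4), neither $u^2$ nor $v^1$ is good. By (R2) and (F4), $\langle g(v),\xi\rangle=\langle g(u^1),\xi\rangle$. By (F1) and (6), each of $u^1$ and $v^2$ is good exactly when this number is one.

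*Case 2: $u\to v$ is straight and $v\in N$.* The copy $v^1$ is not good. By (F1), (6) and (R2), $v^2$ is good exactly when $\langle g(u),\xi\rangle=1$. This equality holds if $u^2$ is good. It remains to show that the equality makes $u^2$ good, and that $u^1$ is never good.

If $u\notin W_1$, then $u\notin S$ because the edge is straight. So $u^1$ is not good, and by (F1) and (6) the equality makes $u^2$ good of the third kind. If $u\in W_1$, then $\langle g(u^1),\xi\rangle=0$ by (R3). So $u^1$ is not good, and the equality makes $u^2$ good of the second kind.

*Case 3: $v\notin N$.* If an end of $u^1\to v^1$ is good, then $g(u^1)=g(v^1)=\xi$ by (R1). Rule (R3) gives $u\notin T_1$, and (F5) gives $u,v\in S$. So both ends are good.

If an end of $u^2\to v^2$ is good of the second kind, then so is the other by (R1). Finally, suppose an end $w^2$ is good of the third kind but not of the second. Then $\theta=1-\langle g(w^2),\xi\rangle$ is non-zero. Take the inner product of $g(w^1)+g(w^2)=f_1+\xi$ with $\xi$ and with $g(w^2)$. This gives
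$$\langle g(w^1),\xi\rangle=\langle g(w^2),f_1\rangle=\theta .$$
Hence $\langle g(u^1),\xi\rangle=\theta$, using (R1) if $w=v$. By (R3), $u\notin T_1$, so (R1) also applies to this edge with the pair $(f_1,W_1)$. It yields $\langle g(u^2),f_1\rangle=\langle g(v^2),f_1\rangle=\theta$, and so $u,v\in U_1$ by (F3).

We may now apply (R1) for both values of $j$ and for both $f_1$ and $\xi$. With (6), this gives $g(u)=g(v)=f_1+\xi$. By (F5), $u,v\notin S$. So both ends are good, which proves the claim.

*Step 5: conclusion.* Apply Step 4 to $(f_2,T_2)$. By (6), $X^2$ is good, and so all of $C_2$ is good. Hence $C_2$ is disjoint from $C_1$ and contains at most one copy of each node. Every $v^1\in C_2$ has $g(v^1)=f_2$, so (R3) gives Condition (c).

Suppose a district contains both copies of a node. It then uses an edge arising from a crossed edge, and so contains a copy of some $v\in N$. If this copy is $v^1$, a directed path from $v$ to $X$ shows that $v^1\in C_1$. The district then lies in $C_1$, contradicting Step 3. If the copy is $v^2$, put $\xi=g(v)-f_1$. By (F1), this is a unit vector orthogonal to $f_1$. Step 4 applied to $(\xi,V)$ shows that the whole district is good, again a contradiction. This proves Condition (d). ∎

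### B.2 Proof of Corollary 3.4

*Proof.* As noted in Section 2, (H1)–(H4) imply dominance in every dimension. Dominance is transitive, so statement (i) of Theorem 3.3 holds, and hence so does (iii). ∎

## Appendix C: Proofs for Section 4

### C.1 Proof of Corollary 4.1

*Proof.* Sufficiency is part of Theorem 3.3. For necessity, note that validity gives $\sigma_{\tilde y\tilde y.w_i}=\sigma_{\tilde y\tilde y.t_i}$. In both cases the two residual variances therefore agree, and dominance is equivalent to (2) holding in all models. This inequality reduces to $\sigma_{xx.t_2}\le\sigma_{xx.t_1}$ if $W_1=W_2$, and to $\sigma_{xx.w_1}\le\sigma_{xx.w_2}$ if $T_1=T_2$. By Lemma A.2, if such an inequality holds in all scalar models, then it holds in every dimension. Theorem 3.3 now gives (a)–(d). ∎

### C.2 Proof of Theorem 4.3

*Proof.* We first encode satisfiability as a problem about two disjoint paths with restricted vertex sets. Problems of this kind are known to be NP-complete (Belmonte et al., 2011). We include the short reduction for the version we need.

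*The path problem.* Let the formula have $n\ge1$ variables and $m\ge1$ non-empty clauses. Form an undirected graph $\mathcal F$ with vertices $a_0,\dots,a_n$ and $b_0,\dots,b_m$, and a vertex $o_{kl}$ for each literal $l$ in clause $k$. Join $o_{kl}$ to $b_{k-1}$ and $b_k$. For each of the two literals $l$ of variable $i$, add a path from $a_{i-1}$ to $a_i$ through all vertices $o_{kl}$, and subdivide each edge of this path with a new vertex. The graph $\mathcal F$ is connected.

Call the vertices $b_k$ and $o_{kl}$ *blue*. A *linkage* is a pair of vertex-disjoint paths, one from $a_0$ to $a_n$ and one from $b_0$ to $b_m$, such that the second has only blue vertices.

A blue path from $b_0$ to $b_m$ visits every $b_k$ and selects one literal in each clause. A path from $a_0$ to $a_n$ that avoids the $b_k$ traverses the whole path of one literal for each variable. Declare these traversed literals false. The two paths are disjoint exactly when all selected literals are true. So a linkage exists if and only if the formula is satisfiable.

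*The causal graph.* The covariates of $\mathcal G$ are the vertices of $\mathcal F$, the edges of $\mathcal F$, and three nodes $I,J,K$. Each edge of $\mathcal F$ is a parent of its two endpoints. The remaining edges of $\mathcal G$ are
$$I\to a_n,\quad J\to b_m,\quad K\to a_0,\quad K\to b_0,\quad K\to X,\quad X\to Y,\quad X\leftrightarrow Y.$$
Let $Z_1=I$, and let $W_1$ consist of all vertices of $\mathcal F$. Let $Z_2=K$, and let $W_2$ consist of $J$ and the blue vertices.

In $\tilde{\mathcal G}$, every path from a covariate to $Y$ is blocked at the collider $X$. The node $K$ is a parent of $X$. A path from $a_n$ to $a_0$ in $\mathcal F$ yields a path from $I$ to $X$ that is open given $W_1$. So both tuples are linearly valid.

The errors of $X$ and $Y$ are independent of the covariates. If $\alpha_{XK}=0$, both strengths vanish. Otherwise (1) gives
$$\frac{a.var(\hat\tau_{yx}^{z_2.w_2})}{a.var(\hat\tau_{yx}^{z_1.w_1})}=\frac{\sigma_{kk.w_1}-\sigma_{kk.t_1}}{\sigma_{kk.w_2}}.\tag{7}$$

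*Statement (i).* Suppose there is no linkage, and fix a scalar model with error variances $\omega_v$. For a vector $r$ indexed by the vertices $v$ of $\mathcal F$,
$$\mathrm{var}\Big(K-\sum_vr_vv\Big)=\Phi(r)+c_Ir_{a_n}^2+c_Jr_{b_m}^2,$$
where $c_I=\alpha_{a_nI}^2\omega_I$, $c_J=\alpha_{b_mJ}^2\omega_J$ and
$$\Phi(r)=\omega_K(1-\alpha_{a_0K}r_{a_0}-\alpha_{b_0K}r_{b_0})^2+\sum_v\omega_vr_v^2+\sum_{e=\{v,w\}}\omega_e(\alpha_{ve}r_v+\alpha_{we}r_w)^2 .$$
Including $I$ or $J$ in the regression removes the term with $c_I$ or $c_J$, respectively. Hence there are vectors $p$ and $q$, with $q$ zero outside the blue vertices, such that
$$\sigma_{kk.t_1}=\Phi(p)+c_Jp_{b_m}^2,\qquad\sigma_{kk.w_2}=\Phi(q).$$
It suffices to find $r$ with
$$r_{a_n}=0,\qquad|r_{b_m}|\le|p_{b_m}|,\qquad\Phi(r)\le\Phi(p)+\Phi(q).\tag{8}$$
Indeed, this gives $\sigma_{kk.w_1}\le\sigma_{kk.t_1}+\sigma_{kk.w_2}$, so that (7) is at most one.

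Let $\chi(s,t)$ be the median of $s$, $t$ and $-t$. Then $|\chi(s,t)|=\min(|s|,|t|)$, and $\chi(s,t)=s$ if $|s|\le|t|$. The function $\chi$ is 1-Lipschitz in the maximum norm, and $\chi(\alpha s,\alpha t)=\alpha\chi(s,t)$ for all real $\alpha$. Hence
$$|\alpha\chi(s,t)+\alpha'\chi(s',t')|\le\max\big(|\alpha s+\alpha's'|,\ |\alpha t+\alpha't'|\big).\tag{9}$$

We define the operation of *clipping $p$ by $q$ at a vertex $v_0$*. Let $O$ be the component of $v_0$ in the subgraph of $\mathcal F$ induced by $\{v:|p_v|>|q_v|\}$, with $O=\emptyset$ if $v_0$ is not in this set. Put $r_v=\chi(p_v,q_v)$ on $O$ and $r_v=p_v$ elsewhere. Then $|r_v|\le|p_v|$ for all $v$, and $|r_{v_0}|\le|q_{v_0}|$.

The identity $r_v=\chi(p_v,q_v)$ also holds at every neighbour of $O$. So (9) applies to each edge that meets $O$, and the terms of all other edges are unchanged. Thus each term in the two sums in $\Phi(r)$ is at most the larger of the corresponding terms in $\Phi(p)$ and $\Phi(q)$. If $a_0,b_0\notin O$, the first term is unchanged too, and $\Phi(r)\le\Phi(p)+\Phi(q)$. The same holds with $p$ and $q$ exchanged.

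Suppose first that no path from $b_0$ to $b_m$ has $|q_v|>|p_v|$ at all its vertices. Clip $q$ by $p$ at $b_m$. Then $b_0\notin O$. Since $q_{a_0}=q_{a_n}=0$, we also have $a_0\notin O$ and $r_{a_n}=0$. So (8) holds.

Suppose now that such a path exists. It is blue, because $q$ is non-zero on it. As there is no linkage, no path from $a_0$ to $a_n$ has $|p_v|>|q_v|$ at all its vertices. Clip $p$ by $q$ at $a_n$. Then $a_0\notin O$, and $b_0\notin O$ because $|q_{b_0}|>|p_{b_0}|$. Finally, $|r_{a_n}|\le|q_{a_n}|=0$. So (8) holds again.

*Statement (ii).* A linkage gives a path
$$I\to a_n\leftarrow\cdots\to a_0\leftarrow K\to b_0\leftarrow\cdots\to b_m\leftarrow J$$
in $\mathcal G$ on which parentless nodes alternate with vertices of $\mathcal F$. Give coefficient one to the edges of this path and to $K\to X$, and coefficient zero to all other edges between covariates. Let all errors be independent, with variance $\delta$ at the vertices of $\mathcal F$ and variance one elsewhere.

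The alternating sum of the vertices on the path from $a_0$ to $a_n$ equals $K\pm I$, up to an error of variance $O(\delta)$. So $\sigma_{kk.t_1}=O(\delta)$. In the same way, the blue path gives $\sigma_{kk.w_2}=O(\delta)$.

Let $\zeta$ be the alternating sum of the parentless nodes on the displayed path. It is uncorrelated with $W_1$, it satisfies $|\mathrm{cov}(K,\zeta)|=1$, and its variance does not depend on $\delta$. By the Cauchy–Schwarz inequality, $\sigma_{kk.w_1}\ge1/\mathrm{var}(\zeta)$. Hence (7) tends to infinity as $\delta\to0$. ∎
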